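# The Price of a Fixed Feature Map in Conditional Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional meta-learning chooses the bias of a within-task algorithm from side information about the task. Denevi, Pontil and Ciliberto showed that this can remove most of the variance of a clustered environment, and they learn the conditioning function by a convex method built on a fixed feature map. We determine how many tasks that method needs on their cluster example. With $m$ separated clusters in dimension $d$, and a large but fixed number $n$ of points per task, the best feature map needs $d^{m+o(1)}$ tasks. The lower bound concerns the true transfer risk and holds for every bounded kernel and all hyper-parameters. A second lower bound, exponential in $m$, holds while $nm^2\lesssim\sqrt d$, and for fixed $m$ this range is sharp. In contrast, adapting the feature map by one spectral step reduces the number of tasks to $\mathrm{poly}(m)\,d$. Our main tool is a dimension argument for kernel methods that remains valid when the inputs reveal the target.

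## 1 Introduction

In biased regularization and fine-tuning, past tasks are used to learn a vector around which new tasks are solved [2, 3]. One vector cannot serve several distant clusters of tasks. Denevi, Pontil and Ciliberto [1] therefore let it depend on side information $s$, through a function $\tau(s)=M\Phi(s)+b$. Since the feature map $\Phi$ is fixed, training is convex and no clustering step is needed. Their leading example is a mixture of Gaussian clusters with unlabeled inputs as side information. When no suitable $\Phi$ is known, they suggest a universal kernel and leave its analysis open [1, Rem. 3]. We ask how well the best $\Phi$ can do on that example.

The lower bounds for convex meta-learning in [3, 4] concern the number of points per task and involve no side information. Lower bounds for arbitrary kernels usually rest on a dimension argument: one small subspace cannot approximate many nearly orthogonal targets [5–9]. This needs the span of the training kernel sections to be independent of the target, which holds when the input distribution is fixed. In the cluster example, however, the side information reveals the clusters. The results we know for such informative inputs restrict the features [10] or the kernel [11, 12]. The closest is by Refinetti et al. [13]. For random features and distance- or angle-based kernels on a four-component Gaussian mixture, they derive, non-rigorously, a need for $d^2$ samples and a transition at separation $d^{1/4}$. Our bounds cover every bounded kernel and any number of clusters.

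**Contributions and organization.** After describing the setting in Sec. 2, we make three contributions. First, in Sec. 3, we construct clusters on which $d^\alpha$ tasks asymptotically remove at most a fraction $\lfloor\alpha\rfloor/m$ of the risk of the zero predictor, whatever the kernel. Second, in the same section, we prove a non-asymptotic bound that allows $m$ and $n$ to grow, and we show that it breaks down at $n\approx\sqrt d$. Third, in Sec. 4, we match the exponent $m$ with polynomial features, and we show that a learned feature map needs only linearly many tasks in $d$. Sec. 5 concludes, and the appendix contains the remaining proofs.

## 2 Conditional meta-learning on clusters

**Environments.** We use [1, Ex. 1] without label noise or spread within the clusters. An environment $\rho$ has centers $x(i)\in\mathbb R^d$ and targets $w(i)\in\mathbb R^d$, for $i=0,\dots,m-1$, where $2\le m<d$. A task $\mu$ is drawn by choosing $i$ uniformly. Its target is $w_\mu=w(i)$, and its data are $x\sim\mathcal N(x(i),I)$ and $y=\langle x,w_\mu\rangle$. The task comes with a training set $Z\sim\mu^n$ and with side information $s\in\mathcal S=(\mathbb R^d)^n$, made of $n$ further independent inputs. We write $\bar x$ for the mean of the points in $s$.

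Let $\mathfrak C$ be the class of such environments with
$$\|w(i)\|\le1,\qquad \|x(i)\|\le m,\qquad \|x(i)-x(j)\|\ge1\quad(i\ne j).$$
As in the experiments of [1], the risk is $\mathcal R_\mu(w)=\mathbb E|\langle x,w\rangle-y|$. Its minimum is zero, so risks are also excess risks. The empirical risk is denoted by $\mathcal R_Z$.

**Inner algorithms.** Biased regularization returns
$$A(\theta,Z)=\operatorname*{argmin}_w\ \mathcal R_Z(w)+\tfrac\lambda2\|w-\theta\|^2 .$$
Our lower bounds use only that $A(\theta,Z)-\theta$ lies in the span of the inputs in $Z$, so they also cover fine-tuning. The transfer risk and the variance of a conditioning function $\tau:\mathcal S\to\mathbb R^d$ are
$$\mathcal E_\rho(\tau)=\mathbb E\,\mathcal R_\mu\big(A(\tau(s),Z)\big),\qquad \mathrm{Var}_\rho(\tau)^2=\mathbb E\|\tau(s)-w_\mu\|^2 .$$

**The meta-algorithm.** Let $\Phi$ be a bounded map from $\mathcal S$ to a Hilbert space, and let $(s_t,Z_t)_{t\le T}$ come from independent tasks. The method of [1, Alg. 1] starts from $(M_1,b_1)=0$ and iterates
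$$\theta_t=M_t\Phi(s_t)+b_t,\qquad (M_{t+1},b_{t+1})=(M_t,b_t)+\gamma\lambda\big(A(\theta_t,Z_t)-\theta_t\big)\big(\Phi(s_t),1\big)^\top .$$
It returns the function $\hat\tau$ given by the average of the first $T$ iterates. Put $k(s,s')=1+\langle\Phi(s),\Phi(s')\rangle$, and let $x_{t,j}$ be the inputs in $Z_t$. Then $\hat\tau$ belongs to
$$\mathcal V_T=\operatorname{span}\big\{x_{t,j}\,k(s_t,\cdot):t\le T,\ j\le n\big\}\ \subseteq\ \mathcal V_T^+=\Big\{\sum_{t\le T}a_t\,k(s_t,\cdot):a_t\in\mathbb R^d\Big\}.$$

**Remark 1 (Scope).** We bound the best element of these spaces. The bounds therefore survive oracle tuning, several passes over the data, and batch training with a Frobenius penalty. A *kernel* below is any bounded measurable function on $\mathcal S\times\mathcal S$. It may depend on $d,m,n,T$, and it may be random, as with random features. It may not depend on the environment or the training tasks.

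## 3 The price of a fixed feature map

We place the clusters along a hidden direction, an idea taken from the statistical query lower bounds of [14].

**Example 1 (Alternating clusters).** Let $p=\lfloor d/2\rfloor$ and fix two orthogonal $p$-dimensional subspaces of $\mathbb R^d$. Draw independent uniform unit vectors $u$ from the first and $v$ from the second. Set
$$x(i)=iu,\qquad w(i)=(-1)^iv .$$

These environments belong to $\mathfrak C$, and their variance gap in the sense of [1] is nearly maximal. Every constant $\tau$ has $\mathrm{Var}_\rho(\tau)^2\ge1-1/m^2$. Guessing $i$ by rounding $\langle u,\bar x\rangle$ gives $\mathrm{Var}_\rho(\tau)^2\le8e^{-n/8}$.

The zero predictor has risk $\sqrt{2/\pi}$. To compare with it, let $\Pi$ project onto the second subspace and put
$$\mathrm{err}(\tau)=\mathbb E_{(\mu,s)\sim\rho}\|\Pi\tau(s)-w_\mu\|,\qquad\text{so that }\mathrm{err}(0)=1 .$$

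**Lemma 1 (From error to risk).** In Ex. 1, for every $\tau$,
$$\mathrm{Var}_\rho(\tau)\ge\mathrm{err}(\tau),\qquad \mathcal E_\rho(\tau)\ge\sqrt{2/\pi}\,\Big(1-\frac n{d-1}\Big)\mathrm{err}(\tau).$$

**Proof.** The first bound is Jensen's inequality. For the second, assume $n<d-1$. Shifting a centered Gaussian cannot decrease its absolute mean, so $\mathcal R_\mu(w)\ge\sqrt{2/\pi}\|w-w_\mu\|$.

Let $e$ be the projection of $\tau(s)-w_\mu$ onto $u^\perp$. The projected training inputs span a uniformly random $n$-dimensional subspace of $u^\perp$, independent of $e$. The distance $r$ from $e$ to this subspace is at most $\|A(\tau(s),Z)-w_\mu\|$. Given $e$, we have $r\le\|e\|$ and $\mathbb Er^2=(1-\frac n{d-1})\|e\|^2$. Hence $\mathbb Er\ge(1-\frac n{d-1})\|e\|$. Finally, $\|e\|\ge\|\Pi\tau(s)-w_\mu\|$. ∎

In the next two theorems the expectation is over $(u,v)$ and the training tasks. Thus, for each kernel, the bound also holds on some fixed environment.

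**Theorem 2 (Fixed number of points per task).** Fix $m$, $n$ and $0\le\alpha<m$. As $d\to\infty$, uniformly over all kernels and all $T\le d^\alpha$,
$$\mathbb E\inf_{\tau\in\mathcal V_T}\mathrm{err}(\tau)\ \ge\ 1-\frac{\lfloor\alpha\rfloor}m-o(1).$$

The proof, in App. B, uses rejection sampling to place $\mathcal V_T$ inside a slightly larger space that is independent of $(u,v)$. Rejection sampling has a cost exponential in $n$, so larger samples need another argument.

**Theorem 3 (Growing number of points and clusters).** Suppose that $\kappa:=nm^2/\sqrt p\le1/9$. For every kernel and every $T\ge1$,
$$\mathbb E\inf_{\tau\in\mathcal V_T^+}\mathrm{err}(\tau)\ \ge\ 1-\frac1m\left(2+\frac{50\log(200mT)}{\log(1/\kappa)}\right).$$

The proof is in App. C. Although $s_1,\dots,s_T$ together reveal $u$, any three of them are nearly independent. We show that this forces the span of the kernel sections to be generated, with polynomially bounded coefficients, by fixed functions and functions of a single task. A single task says too little about $u$ for these to help.

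In particular, halving the error requires $\log(200mT)\ge\frac{m-4}{100}\log\frac1\kappa$. With $n$ fixed and $m=\lfloor d^{1/4}/(4\sqrt n)\rfloor$, this means $T\ge\exp(\Omega(d^{1/4}))$.

**Few vs many points of side information.** Fix $m\ge3$ and $T$. When $n/\sqrt d\to0$, Thm. 3 gives error at least $1-2/m-o(1)$. The next result, proved in App. D, shows that no such bound on $\mathcal V_T^+$ holds beyond this scale. At $n=\sqrt d$, neighboring clusters are $d^{1/4}$ standard deviations of $\bar x$ apart, in agreement with [13].

**Proposition 4 (Sharpness of the range).** Fix $m$ and $T$, and let $n/\sqrt d\to\infty$. Take $k(s,s')=\exp(-\beta n\|\bar x-\bar x'\|^2)$ with $\beta=(n\sqrt d)^{-1/2}$. Then
$$\sup_{\rho\in\mathfrak C}\ \mathbb E\inf_{\tau\in\mathcal V_T^+}\mathrm{Var}_\rho(\tau)^2\le me^{-T/m}+o(1).$$

## 4 Matching meta-algorithms

We now run the meta-algorithm with biased regularization as the inner algorithm. The hyper-parameters depend only on $d,m,T$. They are given in App. D, together with the proofs of Thms. 5 and 7. Constants $C_m$ depend only on $m$, and $C$ is universal.

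**Theorem 5 (Polynomial features).** With $\Phi(s)=(1,\bar x)^{\otimes(m-1)}\,\mathbf 1\{\|\bar x\|\le m+\sqrt d\}$,
$$\sup_{\rho\in\mathfrak C}\mathbb E\,\mathcal E_\rho(\hat\tau)\le C_m\Big(\frac1{\sqrt n}+\sqrt{\frac{d^m}T}\Big).$$

For $m=2$ this is, up to truncation and a constant coordinate, the feature map used in the cluster experiments of [1].

**Corollary 6 (Number of tasks for the best feature map).** Fix $m$, and fix $n$ sufficiently large in terms of $m$. Let $T^*(d)$ be the least $T$ for which some bounded $\Phi$ and some $\lambda,\gamma$ achieve $\sup_{\rho\in\mathfrak C}\mathbb E\,\mathcal E_\rho(\hat\tau)\le1/(2m)$. Then
$$T^*(d)=d^{m+o(1)} .$$

**Proof.** Thm. 5 gives $T^*=O(d^m)$. If $T\le d^\alpha$ with $m-1\le\alpha<m$, then Thm. 2 and Lemma 1 give worst-case risk at least $\sqrt{2/\pi}/m-o(1)$. This exceeds $1/(2m)$ for large $d$. ∎

There is no conflict with the $T^{-1/2}$ rate of [1, Thm. 4]. The cost lies in its constant, which involves the norms of the features and of the comparator. By Cor. 6, no choice of features removes it.

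**Fixed vs learned feature map.** The cost disappears if we first apply the spectral projection of Vempala and Wang [18].

**Theorem 7 (One spectral step).** From $T$ tasks, compute the projection $\hat\Pi$ onto the top $m$ eigenvectors of $\frac1T\sum_t\bar x_t\bar x_t^\top$. Run the meta-algorithm on $T$ further tasks with $\langle\Phi(s),\Phi(s')\rangle=\exp(-\sqrt n\,\|\hat\Pi(\bar x-\bar x')\|^2)$. Then
$$\sup_{\rho\in\mathfrak C}\mathbb E\,\mathcal E_\rho(\hat\tau)\le C\Big(\frac{m^2}{\sqrt n}+m^4\sqrt{\frac dT}\Big).$$

For fixed $m$, this replaces $d^m$ by $d$. The gap can also be superpolynomial. Take $n$ a large multiple of $m^4$ and $m$ a small multiple of $d^{1/12}$, so that $\kappa\le1/9$. Then the learned map reaches risk $1/10$ with $O(d^{5/3})$ tasks, while every fixed map needs $\exp(\Omega(d^{1/12}))$.

## 5 Conclusion

On $m$ Gaussian clusters, the convex method of [1] needs $d^{m+o(1)}$ tasks to realize the advantage of conditioning, even with the best fixed feature map. A learned map needs only $O(d)$. Two questions remain open. The constant $50$ in Thm. 3 is not optimized, and we do not determine the exact exponent when $n$ grows as a power of $d$. Our lower bounds also concern unlabeled side information, and labels may change the exponent.

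# Appendix

App. A constructs a dual witness for Ex. 1 and collects Gaussian estimates. Apps. B and C prove Thms. 2 and 3, and App. D proves the upper bounds. We twice use Auerbach's lemma: every finite-dimensional normed space has a basis of unit vectors in which each coordinate of a vector $f$ is at most $\|f\|$ in absolute value.

## A The witness

Let $P$ be the standard Gaussian measure on $\mathcal S$. Norms and inner products of functions refer to $P$. For $y\in\mathbb R^d$, let $L_y$ be the density of $\mathcal N(y,I)^{\otimes n}$ with respect to $P$. Then
$$\int\prod_lL_{y_l}\,dP=\exp\Big(n\sum_{l<l'}\langle y_l,y_{l'}\rangle\Big).\tag{1}$$
In Ex. 1 the side information has law $Q_u=q_uP$, where $q_u=\frac1m\sum_iL_{iu}$.

For an integer $0\le D<m$, define numbers $h_i$ and functions $\nu_y$ by
$$\sum_{i=0}^{m-1}h_iz^i=\Big(\frac{1-z}2\Big)^D\ \sum_{j=0}^{m-1-D}(-z)^j,\qquad \nu_y=\frac1m\sum_ih_iL_{iy}.$$
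Replacing $z$ by $-z$ shows that the numbers $(-1)^ih_i$ lie in $[0,1]$ and sum to $m-D$. In particular $|\nu_u|\le q_u$. The root at $z=1$ gives $\sum_ih_ii^j=0$ for $j<D$.

We have $\|\Pi\tau-(-1)^iv\|\ge h_i\big((-1)^i-\langle v,\tau\rangle\big)$ pointwise. Integrate this over a set $G\subseteq\mathcal S$ against $L_{iu}P$, and average over $i$:
$$\mathrm{err}(\tau)\ge1-\frac Dm-Q_u(G^c)-\int_G\langle v,\tau\rangle\,\nu_u\,dP.\tag{2}$$
Also, cluster $0$ has law $P$, so
$$\mathrm{err}(\tau)\le1\quad\Longrightarrow\quad\|\Pi\tau\|_1\le m+1.\tag{3}$$
The infimum of $\mathrm{err}$ over a linear space lies in $[0,1]$, so only functions with $\mathrm{err}(\tau)\le1$ matter.

**Lemma 8 (Gaussian estimates).** Let $u'$ be an independent copy of $u$, and let $s_1,s_2,s_3$ be i.i.d. from $Q_u$ given $u$.

(a) If $a^2\kappa\le1/2$, then $\big(\mathbb E\langle\nu_{au},\nu_{au'}\rangle^2\big)^{1/2}\le2(a^2\kappa)^D$.

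(b) If $\kappa\le1/9$, then $\mathbb EF(s_1,s_2,s_3)\le2\|F\|_{L^{4/3}(P^3)}$ for every $F\ge0$.

(c) If $\kappa\le1/9$ and $(f_s)_{s\in\mathcal S}$ is a fixed measurable family with $\|f_s\|_2\le1$, then $\mathbb E|\langle f_{s_1},\nu_u\rangle|\le2\kappa^{D/2}$.

**Proof.** The moments of the sphere satisfy $\mathbb E\langle u,u'\rangle^{2j}\le(2j-1)!!\,p^{-j}$. Hence
$$\big(\mathbb E\langle u,u'\rangle^{2j}\big)^{1/2}\le j!\,p^{-j/2},\qquad \mathbb E\,e^{cnm^2|\langle u,u'\rangle|}\le2e^{c^2\kappa^2/2}\quad(c\ge0).\tag{4}$$

(a) By (1),
$$\langle\nu_{au},\nu_{au'}\rangle=\sum_{j\ge D}\frac{(na^2\langle u,u'\rangle)^j}{j!}\Big(\frac1m\sum_ih_ii^j\Big)^2 .$$
By (4), the $j$-th term has $L^2$ norm at most $(a^2\kappa)^j$. Summing over $j$ gives the claim.

(b) The triple has density $\Lambda=\mathbb E_u\,q_u^{\otimes3}$ with respect to $P^3$. Take four independent copies $u_l$ of $u$. Using (1), Hölder's inequality over the six pairs, and (4),
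$$\int\Lambda^4dP^3=\mathbb E\Big(\int\prod_{l=1}^4q_{u_l}dP\Big)^3\le\mathbb E\,e^{18nm^2|\langle u,u'\rangle|}\le2e^2<16 .$$
Another application of Hölder's inequality gives the claim.

(c) Let $\sigma(u,s)$ be the sign of $\langle f_s,\nu_u\rangle$. The expectation equals
$$\int\big\langle f_s,\ \mathbb E_u[q_u(s)\sigma(u,s)\nu_u]\big\rangle\,dP(s).$$
By Cauchy–Schwarz, its square is at most
$$\int\big\|\mathbb E_u[q_u(s)\sigma(u,s)\nu_u]\big\|_2^2\,dP(s)\le\mathbb E\big[\langle q_u,q_{u'}\rangle\,|\langle\nu_u,\nu_{u'}\rangle|\big].$$
By (1) and (4), $\mathbb E\langle q_u,q_{u'}\rangle^2\le2e^{2\kappa^2}\le4$. With (a), the right side is therefore at most $4\kappa^D$. ∎

## B Proof of Thm. 2

We begin with a space that does not depend on $(u,v)$. The argument of [5–8] works in $L^2$, whereas the absolute loss controls only an $L^1$ norm. We bridge the two by hypercontractivity. Higher moments play a related role in [20].

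For $0<\delta<1$, let $U_\delta f(s)=\int f(\delta s+\sqrt{1-\delta^2}\,s')\,dP(s')$. This operator is self-adjoint and satisfies $U_\delta L_y=L_{\delta y}$. Nelson's theorem [19] states that $\|U_\delta f\|_2\le\|f\|_{1+\delta^2}$. The same holds for vector-valued $f$, since $\|U_\delta f(s)\|\le(U_\delta\|f\|)(s)$.

**Proposition 9 (A fixed space).** Fix $m$, $n$, $0\le D<m$ and $0\le\alpha'<D+1$. Uniformly over deterministic spaces $W$ of bounded functions $\mathcal S\to\mathbb R^d$ with $\dim W\le d^{\alpha'}$,
$$\mathbb E_{u,v}\inf_{\tau\in W}\mathrm{err}(\tau)\ge1-D/m-o(1).$$

**Proof.** Replace $W$ by $\Pi W$, and take an Auerbach basis $(f_j)$ for the $L^1$ norm. Let $G=\{s:\sum_j\|f_j(s)\|\le d^{m+1}\}$. Markov's inequality gives $P(G^c)\le1/d$. Hence, by (1),
$$Q_u(G^c)\le\|q_u\|_2\,d^{-1/2}\le e^{nm^2/2}d^{-1/2}=o(1).$$

Put $\varepsilon=D+1-\alpha'$ and $\delta^2=\varepsilon/(8(m+1))$. Let $\tau\in W$ have $\|\tau\|_1\le1$. Then $\|\tau(s)\|\le d^{m+1}$ on $G$, so
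$$\|U_\delta(\mathbf 1_G\tau)\|_2\le\|\mathbf 1_G\tau\|_{1+\delta^2}\le d^{(m+1)\delta^2}=d^{\varepsilon/8}.$$
Let $\psi=v\,\nu_{u/\delta}$, and let $\mathrm{Proj}$ be the orthogonal projection onto the fixed space $U_\delta(\mathbf 1_GW)$. Since $U_\delta\psi=v\,\nu_u$,
$$\int_G\langle v,\tau\rangle\nu_u\,dP=\langle U_\delta(\mathbf 1_G\tau),\psi\rangle\le d^{\varepsilon/8}\,\|\mathrm{Proj}\,\psi\|_2 .$$

Let $\psi'$ be an independent copy of $\psi$. We use Cauchy–Schwarz for Hilbert–Schmidt operators, the identity $\mathbb E\langle v,v'\rangle^2=1/p$, and Lemma 8(a). Since $\kappa=O(d^{-1/2})$, for large $d$ we get
$$\mathbb E\|\mathrm{Proj}\,\psi\|_2^2\le\sqrt{\dim W}\,\big(\mathbb E\langle\psi,\psi'\rangle^2\big)^{1/2}\le2\sqrt{d^{\alpha'}/p}\;(\kappa/\delta^2)^D=O(d^{-\varepsilon/2}).$$
By (3), the last term of (2) is thus bounded, for all relevant $\tau$ at once, by a random variable of mean $O(d^{-\varepsilon/8})$. ∎

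**Proof of Thm. 2.** Let $D=\lfloor\alpha\rfloor$ and $\eta=(D+1-\alpha)/4$. The space $\mathcal V_T$ depends only on the variables $\zeta_t=(s_t,x_{t,1},\dots,x_{t,n})$. Their density $\tilde q_u$ with respect to the standard Gaussian is $q_u$ with $2n$ in place of $n$. By (1) and Markov's inequality, for each integer $l\ge1$,
$$\Pr\big(\tilde q_u(\zeta_t)>d^\eta\mid u\big)\le e^{nm^2l(l+1)}d^{-\eta l}.$$
For $l>\alpha/\eta$, this is $o(d^{-\alpha})$.

Draw an infinite sequence of standard Gaussian points $\zeta$, independently of $(u,v)$. Accept each with probability $d^{-\eta}\tilde q_u(\zeta)\mathbf 1\{\tilde q_u(\zeta)\le d^\eta\}$. Given $(u,v)$, the first $T$ accepted points are within total variation $o(1)$ of $(\zeta_t)_{t\le T}$. For large $d$, the expected number of draws they require is at most $2d^{\alpha+\eta}$. So, with probability $1-o(1)$, they occur among the first $\lceil d^{\alpha+2\eta}\rceil$ draws.

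Build $W$ from all these draws, accepted or not, in the same way as $\mathcal V_T$. Then $W$ is independent of $(u,v)$ and, for large $d$, has dimension at most $d^{\alpha+3\eta}$. Under a suitable coupling it contains $\mathcal V_T$ with probability $1-o(1)$. Apply Prop. 9 conditionally on $W$, with $\alpha'=\alpha+3\eta$. ∎

## C Proof of Thm. 3

### C.1 Rescaling in a normed space

The transforms of Tyler [15] and Forster [16] rescale Euclidean vectors so that typical pairs are nearly orthogonal. Scaling followed by diagonal dominance also underlies the rank bounds of [17]. We need a version that works in any normed space, with no control on the dimension.

**Lemma 10 (Rescaling).** Let $g_1,\dots,g_J$ be a basis of a normed space $X$. Let $N\ge1$, and let $(\pi_j)$ be a probability vector with $0<\pi_j\le1/(2N)$. There are positive multiples $\tilde g_j$ of the $g_j$, linear functionals $\phi_j$ with $\|\phi_j\|\le1$, and a subspace $W$ with $\dim W\le4N$, such that for all $j$:

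(i) $\phi_j(\tilde g_j)=1$, $\ \max_l|\phi_j(\tilde g_l)|\le1$, and $\sum_l\pi_l\,\phi_j(\tilde g_l)^2\le1/N$;

(ii) $\operatorname{dist}(\tilde g_j,W)\le3\sqrt N$.

**Proof.** For $r\in(0,\infty)^J$, define a norm on $X$ by
$$|f|_r^2=\min_{a\in\mathbb R^J}\ \Big\|f-\sum_l\pi_la_l\frac{g_l}{r_l}\Big\|^2+\frac1N\sum_l\pi_la_l^2 .$$
This is a quotient norm, and its dual norm is given by
$$|\phi|_{r,*}^2=\|\phi\|^2+N\sum_l\pi_l\,\phi(g_l/r_l)^2 .$$
Both norms depend continuously on $r$.

Let $g_j^*$ be the coordinate functionals, and choose $\varepsilon>0$ with $\|g_j^*\|^2\le1/(2\varepsilon^2)$ for all $j$. If $r_j\ge\varepsilon$, then $N\pi_j\le1/2$ gives $|g_j^*|_{r,*}\le1/\varepsilon$. Hence $\varepsilon\le|g_j|_r\le\|g_j\|$. So the map $r\mapsto(|g_j|_r)_j$ sends the box $\prod_j[\varepsilon,\|g_j\|]$ into itself, and by Brouwer's theorem it has a fixed point $r$.

Put $\tilde g_j=g_j/r_j$, so that $|\tilde g_j|_r=1$. Choose $\phi_j$ with $\phi_j(\tilde g_j)=|\phi_j|_{r,*}=1$. The formula for the dual norm gives $\|\phi_j\|\le1$ and (i).

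For (ii), the definition of $|\cdot|_r$ gives
$$\tilde g_j=e_j+\sum_l\pi_la_{jl}\,\tilde g_l,\qquad\|e_j\|\le1,\qquad\sum_l\pi_la_{jl}^2\le N .$$
The operator $(Sz)_j=\sum_l\pi_la_{jl}z_l$ on $L^2(\pi)$ has squared Hilbert–Schmidt norm at most $N$. So at most $4N$ of its singular values exceed $1/2$. Let $W$ be spanned by the vectors $\sum_l\pi_ly_l\tilde g_l$, where $y$ ranges over the corresponding right singular vectors.

Let $\phi$ vanish on $W$ with $\|\phi\|\le1$, and put $z_j=\phi(\tilde g_j)$. Then $z$ is orthogonal to those singular vectors, so $\|Sz\|\le\|z\|/2$ in $L^2(\pi)$. The identity $z_j=\phi(e_j)+(Sz)_j$ first gives $\|z\|\le2$. By Cauchy–Schwarz it then gives $|z_j|\le1+2\sqrt N$. Now (ii) follows from the Hahn–Banach theorem. ∎

### C.2 The lower bound

Set
$$B=200mT,\qquad N=B^4,\qquad D=\Big\lceil\frac{50\log B}{\log(1/\kappa)}\Big\rceil ,$$
so that $\kappa^D\le B^{-50}$. It suffices to prove the lower bound $1-(D+1)/m$. We may assume $D<m$.

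**Step 1: reduction to finitely many sections.** Take refining finite partitions of $\mathcal S$ that generate the Borel sets, with cells of $P$-measure in $(0,1/(2N)]$. Average $k$ over products of cells. Then add to the resulting matrix a vanishing multiple of the identity that makes it invertible. These kernels are uniformly bounded and, by martingale convergence, tend to $k$ almost everywhere.

For almost every sample and all fixed coefficients $(a_t)$, the error converges by dominated convergence. So the limit superior of the infima is at most the infimum for $k$. By the reverse Fatou lemma, it suffices to treat the approximating kernels.

For such a kernel, the sections $k(s,\cdot)$ take finitely many linearly independent values in $L^1(P)$. Apply Lemma 10 to them, with the cell measures as $(\pi_j)$. Write $\tilde g_s$ and $\phi_s$ for the objects attached to the cell of $s$. By (ii), we can choose functions $e_s$, one per cell, with
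$$\tilde g_s-3B^2e_s\in W,\qquad\|e_s\|_1\le1 .$$
Let $(f_j)$ be an Auerbach basis of $W$. None of these objects depends on $(u,v)$.

**Step 2: the coefficients are bounded.** Let $\Xi_{tt'}=\phi_{s_t}(\tilde g_{s_{t'}})$ for $t\ne t'$, and $\Xi_{tt}=0$. By (i) and Lemma 8(b), $\mathbb E\,\Xi_{tt'}^2\le2N^{-3/4}=2B^{-3}$. So the event $\Omega=\{\|\Xi\|_F\le1/2\}$ has probability at least $1-8/B$.

For $f=\sum_tc_t\tilde g_{s_t}$, the entries of $(I+\Xi)c$ are $\phi_{s_t}(f)$, which are bounded by $\|f\|_1$. On $\Omega$ this gives $\|c\|\le2\sqrt T\|f\|_1$, and hence $\sum_t|c_t|\le2T\|f\|_1$. Therefore
$$f=f_W+\sum_tc_t'\,e_{s_t},\qquad f_W\in W,\qquad\sum_t|c'_t|\le6B^3\|f\|_1,\qquad\|f_W\|_1\le7B^3\|f\|_1 .$$

Let $\mathcal F$ be the list of all $f_j$ and all $e_{s_t}$. It has at most $5B^4$ members. If $\tau\in\mathcal V_T^+$ and $\mathrm{err}(\tau)\le1$, then (3) gives $\|\langle v,\tau\rangle\|_1\le B$. On $\Omega$, the function $\langle v,\tau\rangle$ is thus a combination of $\mathcal F$ with coefficients bounded by $7B^4$. By (2), on $\Omega$ and for every set $G$,
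$$\inf_{\tau\in\mathcal V_T^+}\mathrm{err}(\tau)\ge1-\frac Dm-Q_u(G^c)-7B^4\sum_{f\in\mathcal F}\Big|\int_Gf\nu_u\,dP\Big| .\tag{5}$$

**Step 3: truncation.** Define
$$G_0=\Big\{z\in\mathcal S:\sum_j|f_j(z)|+\int|e_s(z)|\,dP(s)\le B^8\Big\},$$
$$O_s=\{z\in G_0:|e_s(z)|>B^{32}\},\qquad G=G_0\setminus\bigcup_tO_{s_t}.$$
Markov's inequality gives $P(G_0^c)\le5B^{-4}$, and also
$$P\{s:z\in O_s\}\le B^{-24}\quad\text{for every }z.\tag{6}$$
Apply Lemma 8(b), treating the test point $z\sim Q_u$ as one more sample:
$$\mathbb E\,Q_u(G^c)\le2(5B^{-4})^{3/4}+2TB^{-18}\le9/B .$$

**Step 4: each correlation is small.** Put $\bar e_s=e_s\mathbf 1_{G_0\setminus O_s}$. Then $|\bar e_s|\le B^{32}$ and $\|\bar e_s\|_1\le1$, so $\|\bar e_s\|_2\le B^{16}$. Since $|\nu_u|\le q_u$,
$$\Big|\int_Ge_{s_t}\nu_u\,dP\Big|\le|\langle\bar e_{s_t},\nu_u\rangle|+\sum_{t'\ne t}\int_{O_{s_{t'}}}|\bar e_{s_t}|\,dQ_u .$$
By Lemma 8(c), the first term has mean at most $2B^{16}\kappa^{D/2}\le2B^{-9}$.

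Each remaining term has mean $\mathbb EF(s_t,s_{t'},z)$, where $F(s,s',z)=|\bar e_s(z)|\,\mathbf 1\{z\in O_{s'}\}$. By (6), $\int F^{4/3}dP^3\le B^{32/3-24}$, that is, $\|F\|_{4/3}\le B^{-10}$. By Lemma 8(b), these terms contribute at most $2TB^{-10}\le2B^{-9}$ in total.

The same estimates apply to $f_j$, with $f_j\mathbf 1_{G_0}$ in place of $\bar e_{s_t}$ and the sum taken over all $t'$. So each summand in (5) has mean at most $4B^{-9}$. Taking expectations, and losing at most $1$ outside $\Omega$,
$$\mathbb E\inf_{\tau\in\mathcal V_T^+}\mathrm{err}(\tau)\ge1-\frac Dm-\frac{8+9+140}B\ge1-\frac{D+1}m .\qquad∎$$

## D Proofs of the upper bounds

We use the following Gaussian integral. For $Y\sim\mathcal N(y,\sigma^2I_r)$ and $\beta>0$,
$$\mathbb E\,e^{-\beta\|Y\|^2}=(1+2\beta\sigma^2)^{-r/2}\exp\Big(-\frac{\beta\|y\|^2}{1+2\beta\sigma^2}\Big).\tag{7}$$

**Proof of Prop. 4.** Let $\tilde k=(1+4\beta)^{d/2}k$. For independent $s,s'$ from clusters $i,j$, apply (7) to $Y=\sqrt n(\bar x-\bar x')$, which has $\sigma^2=2$. If $i=j$, then $\mathbb E\tilde k=1$ and $\mathbb E\tilde k^2\le e^{8\beta^2d}$. If $i\ne j$, then
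$$\mathbb E\tilde k^2\le\exp\Big(8\beta^2d-\frac{2\beta n}{1+8\beta}\Big).$$
Since $\beta^2d\to0$ and $\beta n\to\infty$, we get $\mathbb E(\tilde k-\mathbf 1_{i=j})^2\to0$ uniformly over $\mathfrak C$.

Except with probability at most $me^{-T/m}$, every cluster $j$ has a first training task $t_j$. In that case take $\tau=\sum_jw(j)\tilde k(s_{t_j},\cdot)$. Its error on cluster $i$ is at most $\sum_j|\tilde k(s_{t_j},s)-\mathbf 1_{i=j}|$, which tends to zero in mean square. Otherwise take $\tau=0$. ∎

The guarantee in [1, Thm. 4] assumes bounded inputs. The next lemma repeats its argument with second moments.

**Lemma 11 (The meta-algorithm with Gaussian inputs).** Let $\rho\in\mathfrak C$, $\|\Phi\|\le K$, $\Gamma>0$ and $R^2=d+m^2$. Take $\lambda=R^2T$ and $\gamma=\Gamma/(R\sqrt{(K^2+1)T})$. For every $\tau=M\Phi$ with $\|M\|_F\le\Gamma$,
$$\mathbb E\,\mathcal E_\rho(\hat\tau)\le2m\,\mathbb E\|\tau(s)-w_\mu\|+\Gamma R\sqrt{\frac{K^2+1}T}+\frac2T .$$

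**Proof.** Let $\hat{\mathcal E}(\tau)=\mathbb E\min_w[\mathcal R_Z(w)+\frac\lambda2\|w-\tau(s)\|^2]$. By [1, App. A], for a convex $1$-Lipschitz loss and a bias independent of $Z$, the expected generalization gap of $A$ is at most $2\mathbb E\|x\|^2/(\lambda n)$. Hence $\mathcal E_\rho(\hat\tau)\le\hat{\mathcal E}(\hat\tau)+2/T$.

The meta-algorithm is averaged stochastic gradient descent on the convex objective $\hat{\mathcal E}$ [1, Prop. 3]. The vector $\lambda(\theta_t-A(\theta_t,Z_t))$ is a subgradient of $\mathcal R_{Z_t}$, so its norm is at most $\frac1n\sum_j\|x_{t,j}\|$. The stochastic gradients therefore have second moment at most $R^2(K^2+1)$. The standard bound, recalled in [1, App. D.2], gives
$$\mathbb E\,\hat{\mathcal E}(\hat\tau)-\hat{\mathcal E}(\tau)\le\frac{\gamma R^2(K^2+1)}2+\frac{\Gamma^2}{2\gamma T}=\Gamma R\sqrt{\frac{K^2+1}T}.$$
Finally, $\hat{\mathcal E}(\tau)\le\mathbb E\,\mathcal R_\mu(\tau(s))\le\sqrt{1+m^2}\;\mathbb E\|\tau(s)-w_\mu\|$. ∎

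**Proof of Thm. 5.** Consider the interpolation polynomials
$$\ell_j(y)=\prod_{l\ne j}\frac{\langle y-x(l),\,x(j)-x(l)\rangle}{\|x(j)-x(l)\|^2},\qquad \ell_j(x(i))=\mathbf 1_{i=j}.$$
Each factor is the inner product of $(1,y)$ with a vector of norm at most $\sqrt{1+m^2}$. So the function
$$\tau(s)=\sum_jw(j)\,\ell_j(\bar x)\,\mathbf 1\{\|\bar x\|\le m+\sqrt d\}$$
equals $M\Phi(s)$ with $\|M\|_F\le\Gamma:=m(1+m^2)^{(m-1)/2}$.

On cluster $i$, each factor evaluated at $\bar x$ is its value at $x(i)$, of modulus at most $2m$, plus a centered Gaussian of variance at most $1/n$. Expanding the product gives $\mathbb E|\ell_j(\bar x)-\mathbf 1_{i=j}|\le C_m/\sqrt n$. The indicator vanishes with probability at most $1/n$, by Markov's inequality, and the error is then at most $1$. Thus $\mathbb E\|\tau(s)-w_\mu\|\le C_m/\sqrt n$. Apply Lemma 11, noting that $R^2(K^2+1)\le C_md^m$. ∎

**Proof of Thm. 7.** We apply Lemma 11 conditionally on $\hat\Pi$, with $K=1$ and $\Gamma=m$. Its last two terms are at most $Cm^2\sqrt{d/T}$. If $T<d$, the comparator $\tau=0$ suffices, so assume $T\ge d$.

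The second moment matrix of $\bar x$ is $\Sigma=\frac1m\sum_ix(i)x(i)^\top+I/n$. Let $\hat\Sigma$ be its empirical version, and put $\Delta=\|\hat\Sigma-\Sigma\|_{\rm op}$. If all unit-direction marginals of a random vector have sub-Gaussian norm at most $\sigma$, and $T\ge d$, then $\mathbb E\Delta\le C\sigma^2\sqrt{d/T}$ [21, Rem. 5.40]. Here $\sigma\le Cm$. So $\Delta>1/(32m)$ has probability at most $Cm^3\sqrt{d/T}$. On that event we use $\tau=0$, which contributes at most $Cm^4\sqrt{d/T}$.

Otherwise, let $z$ be a unit vector in $\ker\hat\Pi$. The $(m+1)$-th eigenvalue of $\Sigma$ is $1/n$, so Weyl's inequality gives
$$\frac1m\sum_i\langle z,x(i)\rangle^2+\frac1n=z^\top\Sigma z\le z^\top\hat\Sigma z+\Delta\le\frac1n+2\Delta .$$
Hence $\|x(i)-\hat\Pi x(i)\|^2\le2m\Delta\le1/16$, and the projected centers are at least $1/2$ apart. Take
$$\tau(s)=\sum_jw(j)\exp\big(-\sqrt n\,\|\hat\Pi(\bar x-x(j))\|^2\big),$$
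which has $\|M\|_F\le m$. On cluster $i$, the $i$-th exponential differs from $1$ by at most $\sqrt n\cdot m/n$ in mean. By (7), each other exponential has mean at most $e^{-\sqrt n/12}\le12/\sqrt n$. Thus $\mathbb E\|\tau(s)-w_\mu\|\le13m/\sqrt n$, and Lemma 11 completes the proof. ∎
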